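\documentclass[floatfix,aip,cha,10pt,twocolumn,amsmath,amssymb,longbibliography]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{dsfont}
\usepackage[breaklinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\nedge}{{N_\EE}}
\newcommand{\eye}{\mathds{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\plur}{pl}

\begin{document}

\title{Limits of Efficient Certificates for Phase Locking in Oscillator Networks with Uncertain Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sufficient conditions for phase locking under uncertain couplings underestimate the load that a network can safely carry. We determine how much of this loss is unavoidable for conditions that can be evaluated in polynomial time. We consider zero-winding states of Kuramoto networks with $N$ nodes, a relative tolerance $\delta$ on every coupling, and a limit $\gamma<\pi/2$ on the phase differences. For every fixed $0<\delta<1$ and $\varepsilon>0$, the worst-case loss exceeds a factor $N^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$, whereas a linear program loses at most $N-1$. For equal nominal couplings and small fixed $\delta$, a factor $N^{c/\ln(1/\delta)}$ remains unavoidable. If in addition $\gamma\le\sqrt\delta$, a semidefinite certificate attains this bound up to the constant $c$. By comparison, the recent edge-wise certificate of Ba\v{c}i\'{c} et al.\ loses a factor of order at least $\sqrt{\delta N}$ on a uniform ladder. The hardness results extend to lossless power grids in which only voltage magnitudes are uncertain.
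\end{abstract}

\maketitle

\begin{quotation}
A grid operator who knows the transmission lines only to within a percent would like a quick guarantee that the generators can stay synchronized for all possible line parameters. Such guarantees exist, but they sometimes reject operating points that are in fact safe. Can better mathematics remove these false alarms? We show that in general it cannot, unless $\mathrm P=\mathrm{NP}$. Every fast and reliable test rejects some networks that could carry a far larger load, by a factor almost as large as the number of nodes. The situation improves when all lines are similar, the tolerance is small and the phase limits are tight. In that regime, we identify how the best achievable guarantee depends on the tolerance.
\end{quotation}

\section{Introduction}

Whether an oscillator network supports a phase-locked state with bounded phase differences is a basic question for synchronization and for power grid operation~\cite{dorfler2013,jafarpour2019}. For exactly known couplings, it reduces to a convex optimization problem~\cite{hartmann2024}, which also yields error bounds for the linear approximation~\cite{bacic2026linear}. Ba\v{c}i\'{c} et al.~\cite{bacic2026uncertain} recently extended these bounds to couplings that are known only to lie in intervals. They obtained an explicit condition that guarantees phase locking for all admissible couplings, and they asked how its tightness depends on the network.

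Related problems are known to be difficult. Computing exact bounds on the solutions of general interval linear systems is NP-hard~\cite{rohn1995}. So are AC power flow feasibility~\cite{bienstock2019} and the optimal choice of adjustable line susceptances~\cite{lehmann2015}, while the feasibility of a gas network for all booked injections is coNP-hard~\cite{thurauf2022}. For gas networks with uncertain pipe coefficients, certificates based on polynomial optimization were developed in Ref.~\cite{assmann2019}. These results do not say by how much a certificate for uncertain couplings must err, and we are not aware of an earlier bound of this kind.

Here, we measure a certificate by its \emph{loss}, the factor by which it underestimates the safe load. For general networks with $N$ nodes and any fixed relative tolerance $\delta\in(0,1)$, the best worst-case loss in polynomial time lies between $N^{1-\varepsilon}$ and $N-1$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:general}). For equal nominal couplings, small $\delta$, and phase limits $\gamma\le\sqrt\delta$, it is $N^{\Theta(1/\ln(1/\delta))}$ under the same assumption (Theorems~\ref{thm:uniform} and~\ref{thm:sdp}). Thus the optimal exponent vanishes as $\delta\to0$, but only logarithmically. The exponent of the condition in Ref.~\cite{bacic2026uncertain} is at least $1/2$ for every $\delta$. Our upper bound rests on a decoupling inequality for resolvents (Theorem~\ref{thm:decoupling}), which is not specific to networks.

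\section{Fundamentals and Background}

We consider a connected simple graph with $N$ nodes, $\nedge$ edges and incidence matrix $\matr E$, together with balanced frequencies $\vec\omega\neq\vec0$. At \emph{load} $\sigma\ge0$, phase-locked states solve
\begin{align}
    \sigma\vec\omega=\matr E\matr K\sin(\matr E^\top\vec\theta),
    \label{eq:kuramoto}
\end{align}
where $\matr K$ is the diagonal matrix of couplings. As in Ref.~\cite{bacic2026uncertain}, we study the zero-winding sector only. Accordingly, $\vec\theta\in\mathbb R^N$ and phase differences are not reduced modulo $2\pi$.

Each edge has a nominal coupling $\hat K_e>0$. For $0\le t<1$, let
\begin{align}
    \KK(t)=\{\matr K: |K_e-\hat K_e|\le t\hat K_e\ \text{for all } e\}.
\end{align}
We fix a rational tolerance $\delta\in(0,1)$ and a phase limit $\gamma\in(0,\pi/2)$. A load is \emph{safe} if, for every $\matr K\in\KK(\delta)$, Eq.~\eqref{eq:kuramoto} has a solution with $\|\matr E^\top\vec\theta\|_\infty\le\gamma$. The critical load $\sigma_c$ is the infimum of the unsafe loads. A \emph{certificate with loss} $\mathcal R$ is an algorithm that receives the graph and rational $\hat{\matr K}$, $\vec\omega$, and returns a number in $[\sigma_c/\mathcal R,\sigma_c]$.

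The linear, or DC, model is a resistor network with conductances $K_e$. Its phase differences at unit load and their worst case are
\begin{align}
    \vec\psi(\matr K)&=\matr E^\top(\matr E\matr K\matr E^\top)^+\vec\omega,\\
    \Lambda(t)&=\max_{\matr K\in\KK(t)}\|\vec\psi(\matr K)\|_\infty .
\end{align}
We freely use superposition, the maximum principle and Rayleigh monotonicity for this model~\cite{doyle1984}.

The two models are linked by absorbing $\sinc v=\sin(v)/v$ into the couplings. The next lemma adapts the fixed-point and uniqueness arguments of Jafarpour and Bullo~\cite{jafarpour2019} to coupling intervals.

\begin{lem}
\label{lem:linear}
(a) Let $0<\gamma'\le\gamma$ and $0<1-t\le(1-\delta)\sinc\gamma'$. Then every load $\sigma\le\gamma'/\Lambda(t)$ is safe.

(b) If Eq.~\eqref{eq:kuramoto} has a solution with $\gamma<\|\matr E^\top\vec\theta\|_\infty\le\pi/2$ for some $\matr K\in\KK(\delta)$, then $\sigma$ is unsafe.
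\end{lem}

\begin{proof}
(a) For $\matr K\in\KK(\delta)$ and $\|\vec v\|_\infty\le\gamma'$, the couplings $K_e\sinc v_e$ belong to $\KK(t)$. Hence the continuous map $\vec v\mapsto\sigma\vec\psi(\matr K\operatorname{diag}(\sinc\vec v))$ sends the cube $\|\vec v\|_\infty\le\gamma'$ into itself. By Brouwer's theorem, it has a fixed point $\vec v=\matr E^\top\vec\theta$, which solves Eq.~\eqref{eq:kuramoto}.

(b) The phase differences $\vec v,\vec v'$ of any two solutions satisfy $\sum_eK_e(v_e-v'_e)(\sin v_e-\sin v'_e)=0$. If all of them lie in $[-\pi/2,\pi/2]$, then $\vec v=\vec v'$.
\end{proof}

\section{Rigorous results}

We first derive the lower bounds on the loss and then construct a certificate for small tolerances. The lower bounds start from a result of Guruswami~\cite{guruswami2004}. Put $u=1/25$. A list of $m$ triples from a finite set is \emph{splittable} if some two-coloring of the set leaves no triple monochromatic. It is \emph{frustrated} if every two-coloring leaves at least $um$ triples monochromatic.

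\begin{thm}[Ref.~\cite{guruswami2004}]
\label{thm:splitting}
It is NP-hard to distinguish splittable from frustrated lists.
\end{thm}

We assume that every element occurs in a triple and that $m$ is large.

\subsection{A network that encodes set splitting}

The construction has three parts. A \emph{stage} transmits a phase difference, and its best transmission factor reveals whether the list is splittable. A \emph{cell} is a cascade of stages, which raises this gap to a high power, in the spirit of the self-improvement of longest-path instances~\cite{karger1997}. Finally, a \emph{ring} adds the outputs of many cells across one edge. Parallel edges are allowed for now and are removed at the end.

\textbf{Selectors.} We first turn a small tolerance into a substantial choice. We use the fact, familiar from weak random sources~\cite{santha1986}, that many small biases can control a vote. For a word $w\in\{1,2,3\}^r$, let $\plur(w)$ be its most frequent letter. Ties go to the tied letter that appears first. A \emph{selector} on three input nodes is a complete ternary tree of depth $r$ in which each leaf $w$ is identified with input number $\plur(w)$. The root is the output. The \emph{predecessors} of a node are its neighbors in the direction of the inputs. Throughout, the edges from a node to its predecessors have equal nominal couplings.

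In the auxiliary \emph{one-way model}, each node takes the $\matr K$-weighted mean of the phases of its predecessors. The output of a selector is then a mean of its inputs with weights $(p_1,p_2,p_3)$. Here $p_i$ is the probability that a random walk from the root towards the leaves ends at input $i$. The set of weights attainable with tolerance $t$ is invariant under permutations. Its width
\begin{align}
    \eta(t)=\max_{\KK(t)}p_1-\min_{\KK(t)}p_1
\end{align}
is continuous in $t$.

\begin{lem}
\label{lem:selector}
For fixed $t>0$, we have $\eta(t)\to1$ as $r\to\infty$. Moreover, there are absolute constants $r$ and $\delta_0\in(0,1/4]$ such that $\eta(t)\ge8t/u$ for all $t\le\delta_0$.
\end{lem}

\begin{proof}
Multiply the nominal couplings by $1+t$ on edges with letter $1$ and by $1-t$ on the others. The walk then draws independent letters with probabilities $(1+t,1-t,1-t)/(3-t)$. The law of large numbers gives $\max p_1\to1$, and $\min p_1\to0$ follows by symmetry.

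Let $n_i$ count the occurrences of letter $i$. Differentiating the probability of each word gives
\begin{align*}
    \frac{dp_1}{dt}\Big|_{t=0}
    =2\,\mathbb E\Big[1_{\plur=1}\Big(n_1-\frac r3\Big)\Big]
    =\frac23\,\mathbb E\Big[\max_in_i-\frac r3\Big],
\end{align*}
with expectations over uniform words. By the central limit theorem, this exceeds $8/u$ for some $r$. The second claim follows because $p_1=1/3$ at $t=0$.
\end{proof}

\textbf{Stages.} A stage has input nodes $A,B$ and output nodes $A',B'$. For each element of the set, it contains a selector on $(A,B,B)$, whose output represents that element. For each triple, it contains two selectors on the nodes representing its three elements. The output of the first is a predecessor of $A'$, and the output of the second is a predecessor of $B'$. A stage thus has $d=2r+1$ layers of edges. Its \emph{gain} is $(\theta_{A'}-\theta_{B'})/(\theta_A-\theta_B)$. We write $\lambda(t)=(1-t)/(1+t)$.

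\begin{lem}
\label{lem:stage}
Consider the one-way model with tolerance $t$. For a splittable list, the gain $\eta(t)^2$ is attainable. For a frustrated list, the absolute value of the gain is at most
\begin{align}
    G(t)=\lambda(t)(1-u)\eta(t)^2+(1-\lambda(t))\eta(t).
\end{align}
\end{lem}

\begin{proof}
Set $\theta_A=1$ and $\theta_B=0$. The phases of the elements range independently over a common interval of length $\eta$. Suppose that all of them sit at endpoints, which defines a two-coloring. The two selectors of a monochromatic triple have equal outputs. For any other triple, their outputs differ by at most $\eta^2$, and this value is attainable with either sign. Nominal couplings at $A'$ and $B'$ now give the first claim.

For a frustrated list, fix the couplings in the selectors of the triples. The mean absolute difference between the two outputs of a triple is convex in the phases of the elements. It is maximal at endpoints and is therefore at most $(1-u)\eta^2$. The nodes $A'$ and $B'$ put weight at least $\lambda/m$ on each predecessor. The remaining weight $1-\lambda$ contributes at most $(1-\lambda)\eta$ to their difference.
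\end{proof}

\textbf{Cells.} A cell consists of $k$ stages, where the outputs of each stage are the inputs of the next. We choose nominal couplings for which the DC model imitates the one-way model. In each stage, send a unit of mass from each output towards the inputs, splitting it equally over the edges to the predecessors at every node. The mass $\mu_e$ on an edge is a positive multiple of $1/(9^rm)$. For an edge in layer $h=1,\ldots,kd$, counted from the inputs of the cell, set
\begin{align}
    \hat K_e=K_*\,9^rm\,\mu_e\,Q^{kd-h},
    \label{eq:nominal}
\end{align}
with integers $K_*\ge1$ and $Q\ge2$. At every node other than the inputs of the cell, the total nominal coupling to the successors is at most $2/Q$ times that to the predecessors.

The two inputs of the cell have frequencies $\pm J$, where $J$ is the nominal effective conductance between them. All other frequencies vanish. In an isolated cell at unit load and tolerance $t$, the DC phase difference of the inputs therefore lies in $[1/(1+t),1/(1-t)]$.

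The DC gain of each stage in an isolated cell differs from its one-way gain by at most
\begin{align}
    \Delta(t)=\frac{4d}{\lambda(t)Q}.
    \label{eq:loading}
\end{align}
To see this, normalize the input phases of the stage to $1$ and $0$. (If they are equal, so are all later phases.) All later phases lie in $[0,1]$ by the maximum principle. Each of them therefore differs from the weighted mean over its predecessors by at most $2/(\lambda Q)$. Adding these errors over $d$ layers and two outputs gives Eq.~\eqref{eq:loading}.

\textbf{The ring.} Suppose that rational numbers $0<\delta_-<\delta<\delta_+<1$ and $0<g_-<g_+<1$ satisfy
\begin{align}
    g_+\le\eta(\delta_-)^2-\Delta(\delta_+),\quad
    g_-\ge G(\delta_+)+\Delta(\delta_+).
    \label{eq:gap}
\end{align}
Take $M=\lceil g_-^{-k}\rceil$ cells with $K_*=M\lceil2d/(1-\delta_+)\rceil$. Identify the final output $B'$ of each cell with the final output $A'$ of the next. Join the two free ends by a \emph{closing edge} of nominal coupling $1$.

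To obtain a simple graph, we replace every cell edge $e$ in one of two ways. In the \emph{weighted ring}, it becomes a path of two edges with nominal couplings $2\hat K_e$. In the \emph{uniform ring}, it becomes $2\hat K_e$ parallel paths of two edges with nominal couplings $1$. The new midpoints have frequency zero.

\begin{lem}
\label{lem:ring}
Assume Eq.~\eqref{eq:gap}. There are $\sigma_1>0$ and $k_0$, independent of the list, such that both rings have the following properties for all $k\ge k_0$. If the list is frustrated, all loads up to $\sigma_1$ are safe. If it is splittable, the load $\sigma_0=6(g_-/g_+)^k$ is unsafe.
\end{lem}

\begin{proof}
In the DC model, either replacement acts as a single edge whose coupling ranges over the original interval. The phase differences on the new edges do not exceed that on the original edge. We may therefore carry out the DC estimates before the replacement.

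Fix cell couplings with tolerance $\delta_+$. Let $U$ be the sum of the output differences of the isolated cells at unit load. The outputs of a cell are joined by a path of at most $2d$ edges, so their effective resistance is at most $1/M$. The sum $R$ of these resistances is at most $1$. Suppose that the cells obey the DC equations and that the closing edge carries the flow $I$. By superposition and the maximum principle, the phase differences $v_0$ on the closing edge and $v_e$ on the other edges satisfy
\begin{align}
    v_0=\sigma U-RI,\qquad
    |v_e|\le\frac{\sigma}{1-\delta_+}+\frac{|I|}{M}.
    \label{eq:thevenin}
\end{align}

For a frustrated list, every stage has gain at most $g_-$ in absolute value. Hence $|U|\le Mg_-^k/(1-\delta_+)\le2/(1-\delta_+)$. At unit load, the DC model has $I=K_0v_0$ with a closing coupling $K_0\le2$. Thus $|v_0|\le|U|$ and $|I|\le2|U|$, which gives $\Lambda(\delta_+)\le5/(1-\delta_+)$. Lemma~\ref{lem:linear}(a) with a sufficiently small $\gamma'$ provides $\sigma_1$.

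For a splittable list, some couplings with tolerance $\delta_-$ give every stage a gain of at least $g_+$. Then
\begin{align*}
    \sigma_0U-R\ge\tfrac12\sigma_0Mg_+^k-1\ge2>\pi/2 .
\end{align*}
For nominal couplings, $U=0$ by the symmetry between the two outputs of a cell. By continuity, there are cell couplings $K'_e$ with tolerance $\delta_-$ for which $\sigma_0U-R=\pi/2$. We realize them by giving all edges that replace $e$ the same relative deviation.

Now take $I=1$ and $K_0=1$. Then $v_0=\pi/2$ and $I=K_0\sin v_0$. On all other edges, Eq.~\eqref{eq:thevenin} shows that $v_e\to0$ uniformly as $k\to\infty$. For large $k$, the couplings $K_e=K'_e/\sinc v_e$ therefore have tolerance $\delta$. With these couplings, the same phases solve Eq.~\eqref{eq:kuramoto}, and Lemma~\ref{lem:linear}(b) applies.
\end{proof}

\subsection{Lower bounds on the loss}

We now choose the parameters in two ways. Deep selectors give an almost linear gap, which is matched by an elementary flow bound.

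\begin{thm}[General networks]
\label{thm:general}
Fix $\delta\in(0,1)$ and $\gamma\in(0,\pi/2)$.

(a) There is a polynomial-time certificate with loss $N-1$.

(b) For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish networks in which the load $1$ is unsafe from networks in which all loads up to $N^{1-\varepsilon}$ are safe. This holds for integer nominal couplings bounded by a polynomial in $N$, which depends on $\delta$ and $\varepsilon$.
\end{thm}

\begin{proof}
(a) Use linear programming to minimize $\max_e|f_e|/\hat K_e$ subject to $\matr E\vec f=\vec\omega$. Let $\vec f$ be a minimizer and $c^*$ the minimum. The choice $\matr K=(1-\delta)\hat{\matr K}$ shows that $\sigma_c\le(1-\delta)\sin(\gamma)/c^*$.

Let $\matr K\in\KK(t)$ and $b=c^*/(1-t)$. Suppose that $\psi_e(\matr K)>b$ for some orientation of an edge $e$. The cycle flow $\matr K\vec\psi-\vec f$ is positive on $e$, so it is positive along a whole simple cycle through $e$. Along this cycle, all phase differences exceed $-b$ and their sum is zero. Hence $\Lambda(t)\le(N-1)b$. Lemma~\ref{lem:linear}(a) with $1-t=(1-\delta)\sinc\gamma$ gives
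\begin{align*}
    \sigma_c\ge\frac{(1-\delta)\sin\gamma}{(N-1)c^*}.
\end{align*}

(b) Take $\delta_-=\delta/2$, $\delta_+=(1+\delta)/2$ and $g_-=1-\lambda(\delta_+)u/2$. Choose a rational $g_+\in(g_-^{\varepsilon/4},1)$. By Lemma~\ref{lem:selector}, we can fix $r$ with $\eta(\delta_-)^2>g_+$. Since $G(\delta_+)\le1-\lambda(\delta_+)u$, Eq.~\eqref{eq:gap} holds for a sufficiently large constant $Q$.

Use the weighted ring with the smallest $k$ for which $M\ge m^{4/\varepsilon}$. Then $k=\Theta(\ln m)$ and
\begin{align*}
    N&=\Theta(Mkm)=O(M^{1+\varepsilon/4}\ln M),\\
    \sigma_1/\sigma_0&=\Omega(M^{1-\varepsilon/4}).
\end{align*}
Thus $\sigma_1/\sigma_0\ge N^{1-\varepsilon}$ for large $m$. The size of the ring and the couplings~\eqref{eq:nominal} are polynomial in $m$. After multiplying $\vec\omega$ by $\sigma_0$, the claim follows from Lemma~\ref{lem:ring} and Theorem~\ref{thm:splitting}.
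\end{proof}

Part (b) applies to every sufficient condition that can be checked in polynomial time, whatever its form. Unless $\mathrm P=\mathrm{NP}$, such a condition rejects some networks that remain safe when their load is multiplied by $N^{1-\varepsilon}$. For equal nominal couplings, we use selectors of bounded depth instead.

\begin{thm}[Equal nominal couplings]
\label{thm:uniform}
There are absolute constants $c,\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0]$ and $\gamma\in(0,\pi/2)$. Among networks with $\hat K_e=1$ on all edges, it is NP-hard to distinguish those in which the load $1$ is unsafe from those in which all loads up to $N^{c/\ln(1/\delta)}$ are safe.
\end{thm}

\begin{proof}
Take $r$ and $\delta_0$ from Lemma~\ref{lem:selector}, and let $\eta=\eta(\delta)$. Since $1-\lambda(\delta)\le2\delta\le u\eta/4$, we have $G(\delta)\le(1-3u/4)\eta^2$. Choose $\delta_-$ and $\delta_+\le2\delta$ so close to $\delta$ that $\eta(\delta_-)^2$ and $G(\delta_+)$ lie within $u\eta^2/16$ of their values at $\delta$. Choose $Q=O(\delta^{-2})$ with $\Delta(\delta_+)\le u\eta^2/16$. Then Eq.~\eqref{eq:gap} holds for any rational numbers with
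\begin{align*}
    \frac{g_+}{\eta^2}\in\Big[1-\frac u4,1-\frac u8\Big],\qquad
    \frac{g_-}{\eta^2}\in\Big[1-\frac{5u}8,1-\frac u2\Big].
\end{align*}
These satisfy $g_+/g_-\ge1+u/4$ and $g_-\ge\delta^2$.

Use the uniform ring with $k=\lceil\ln m\rceil$. Its size is proportional to the sum of the couplings~\eqref{eq:nominal} over all cells. Hence $N=O(M^2mQ^{kd})\le\delta^{-Ck}$ for an absolute constant $C$, which is polynomial in $m$. For large $m$,
\begin{align*}
    \frac{\sigma_1}{\sigma_0}\ge\frac{\sigma_1}{6}\Big(1+\frac u4\Big)^k\ge e^{uk/8}\ge N^{u/(8C\ln(1/\delta))}.
\end{align*}
We conclude as in the previous proof.
\end{proof}

\subsection{A decoupling inequality}

To match Theorem~\ref{thm:uniform}, we expand the DC solution in powers of the coupling deviations. Each term becomes tractable if the deviations may be chosen afresh in every factor. We now show that this additional freedom changes the worst case only moderately.

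Let $\matr P$ be a real symmetric matrix with $\|\matr P\|\le1$. Unmarked norms are Euclidean. Fix $0<t\le10^{-3}$ and put $\ell=\ln(1/t)$. In this subsection, $\matr D,\matr D',\matr D_j$ range over diagonal matrices with entries in $[-t,t]$. We write $[\vec a,\vec b]=\sum_i|a_ib_i|$, and $\vec a_T$ denotes $\vec a$ with the entries outside $T$ set to zero. Define
\begin{align}
    \vec a_y(\matr D)&=(\eye-\matr P\matr D)^{-1}\vec y,\nonumber\\
    \varphi(\matr D)&=\vec x^\top\matr D\,\vec a_y(\matr D),
\end{align}
and the three quantities
\begin{align}
    F(\vec x,\vec y)&=t^{-1}\max|\varphi(\matr D)|,\nonumber\\
    H(\vec x,\vec y)&=\max\,[\vec a_y(\matr D),\vec a_x(\matr D')],\\
    V_k(\vec x,\vec y)&=\max\,[\vec x,\matr P\matr D_k\cdots\matr P\matr D_1\vec y].\nonumber
\end{align}
Here $F$ is the true worst case, while $H$ and $V_k$ allow independent choices. Clearly,
\begin{align}
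    F(\vec x,\vec y)\le\max\,[\vec x,\vec a_y(\matr D)]\le H(\vec x,\vec y).
    \label{eq:FH}
\end{align}
Furthermore,
\begin{align}
    V_k=t^k\max\,\vec x^\top\matr S_k\matr P\matr S_{k-1}\cdots\matr P\matr S_0\vec y,
    \label{eq:V-signs}
\end{align}
where the $\matr S_j$ are diagonal sign matrices. In particular, $V_k$ is symmetric in $\vec x$ and $\vec y$. We also use the resolvent identities
\begin{align}
    &\vec a_y(\matr D')-\vec a_y(\matr D)\nonumber\\
    &\qquad=(\eye-\matr P\matr D')^{-1}\matr P(\matr D'-\matr D)\vec a_y(\matr D),\label{eq:res1}\\
    &\varphi(\matr D)-\varphi(\matr D')=\vec a_x(\matr D')^\top(\matr D-\matr D')\vec a_y(\matr D).\label{eq:res2}
\end{align}

The key idea is to merge two independent choices into one. We keep the first choice where the response to $\vec y$ dominates and the second where the response to $\vec x$ dominates. The following lemma finds a suitable boundary between these regions.

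\begin{lem}
\label{lem:levels}
Let $\|\vec a\|\|\vec b\|\le2$ and $[\vec a,\vec b]\ge h$, and let $h,s\in(0,1]$. The coordinates can be partitioned into sets $T_-,T,T_+$ such that $\mu=[\vec a_T,\vec b_T]$ satisfies
\begin{align*}
    \mu\ge\frac s6\,h^{1+s/\ell},\qquad
    \|\vec a_{T\cup T_-}\|\,\|\vec b_{T\cup T_+}\|\le\frac{2\mu}{\sqrt t}.
\end{align*}
\end{lem}

\begin{proof}
Assign a coordinate with $a_ib_i\ne0$ to level $j\in\mathbb Z$ if $t^{-j}\le|a_i/b_i|<t^{-j-1}$. Coordinates with ratio above $4\|\vec a\|^2/h$ contribute at most $h/4$ to $[\vec a,\vec b]$. So do those with ratio below $h/(4\|\vec b\|^2)$. The number of levels met by the remaining coordinates is at most
\begin{align*}
    2+\frac{\ln(64/h^2)}{\ell}\le3+\frac{2\ln(1/h)}{\ell}\le\frac3s\,h^{-s/\ell}.
\end{align*}
Let $T$ be a level with the largest contribution among all levels, and let $j$ be its index. This gives the first bound.

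Let $T_-$ consist of the lower levels and the coordinates with $a_i=0$, and let $T_+$ contain the rest. Since no level contributes more than $\mu$, geometric series give $\|\vec a_{T\cup T_-}\|^2\le2\mu t^{-j-1}$ and $\|\vec b_{T\cup T_+}\|^2\le2\mu t^{j}$.
\end{proof}

\begin{lem}
\label{lem:glue}
Let $\|\vec x\|,\|\vec y\|\le1$ and $h,s\in(0,1]$. If $H(\vec x,\vec y)\ge h$, then $F(\vec x,\vec y)\ge(s/12)\,h^{1+s/\ell}$.
\end{lem}

\begin{proof}
Let $\vec a=\vec a_y(\matr D)$ and $\vec b=\vec a_x(\matr D')$ attain $H$. Their norms are at most $1/(1-t)$, so Lemma~\ref{lem:levels} applies. Define $\matr D^\pm$ to agree with $\matr D$ on $T_+$ and with $\matr D'$ on $T_-$, and to have entries $\pm t\sgn(a_ib_i)$ on $T$. By Eq.~\eqref{eq:res1}, the vectors $\tilde{\vec a}=\vec a_y(\matr D^+)$ and $\tilde{\vec b}=\vec a_x(\matr D^-)$ satisfy
\begin{align*}
    \|\tilde{\vec a}-\vec a\|\le3t\|\vec a_{T\cup T_-}\|,\quad
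    \|\tilde{\vec b}-\vec b\|\le3t\|\vec b_{T\cup T_+}\|.
\end{align*}
Equation~\eqref{eq:res2} and the Cauchy--Schwarz inequality yield
\begin{align*}
    \varphi(\matr D^+)-\varphi(\matr D^-)
    &=2t\sum_{i\in T}\sgn(a_ib_i)\,\tilde a_i\tilde b_i\\
    &\ge2t\Big(\mu-(6t+9t^2)\frac{2\mu}{\sqrt t}\Big)\ge t\mu .
\end{align*}
Hence $F\ge\mu/2$.
\end{proof}

\begin{thm}[Decoupling]
\label{thm:decoupling}
Let $\matr P$ and $t$ be as above. There is an absolute constant $C\ge1$ such that, for all $k\ge0$ and $\|\vec x\|,\|\vec y\|\le1$,
\begin{align}
    F(\vec x,\vec y)\ge C^{-(k+1)}\,V_k(\vec x,\vec y)^{1+12/\ell}.
\end{align}
\end{thm}

\begin{proof}
Put $s_j=2^{-j}$, $\tau_j=1+s_j/\ell$, $q_0=\tau_0^2$ and $q_{j+1}=\tau_j^2q_j$. Then $q_j\le e^{6/\ell}\le1+12/\ell\le3$. We construct constants $c_j\in(0,1]$ such that, for all nonzero $\vec x,\vec y$ and all $k\le2^j$,
\begin{align}
    F\ge c_jV_k\left(\frac{V_k}{\|\vec x\|\|\vec y\|}\right)^{q_j-1}.
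    \label{eq:induction}
\end{align}
By homogeneity, it suffices to treat unit vectors. We may assume that $V=V_k\in(0,1]$.

\emph{Initial step.} For $k=0$, we have $H\ge V$. For $k=1$, write $V=\vec x^\top\matr S\matr P\matr D\vec y$ with a sign matrix $\matr S$. The function $z\mapsto\vec x^\top\matr S\,\vec a_y(z\matr D)$ is bounded by $H$ on $[-1,1]$. Its derivative at zero is $V$, and its $n$th Taylor coefficient is at most $t^n$ in absolute value. Bernstein's inequality states that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has derivative at most $n$ at zero. Applied to the Taylor polynomial, it gives $V\le n(H+2t^{n+1})$.

Take $n=\lceil2\ln(1/V)/\ell\rceil$, which is positive since $V\le t$. Then $2nt^{n+1}\le2t^{1+n/2}\le V/2$, so $H\ge V/(2n)\ge V^{\tau_0}/6$. For both values of $k$, Lemma~\ref{lem:glue} with $s=1$ proves Eq.~\eqref{eq:induction} with $c_0=1/432$.

\emph{Inductive step.} Let $k=k_1+k_2$ with $k_1,k_2\le2^j$, and drop the index $j$ from $s,\tau,q$. By Eq.~\eqref{eq:V-signs}, $V=[\vec z,\vec w]$ for some
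\begin{align*}
    \vec z=\matr P\matr D_{k_1}\cdots\matr P\matr D_1\vec y,\quad
    \vec w=\matr P\matr D'_{k_2}\cdots\matr P\matr D'_1\vec x .
\end{align*}
Lemma~\ref{lem:levels} provides a set $T$ with
\begin{align}
    \mu=[\vec z_T,\vec w_T]\ge\frac s6V^\tau,\quad
    \|\vec z_T\|\|\vec w_T\|\le\frac{2\mu}{\sqrt t}.
    \label{eq:middle}
\end{align}
Let $\mathcal A$ be the convex hull of the vectors $|\vec a_y(\matr D)|$, with absolute values taken entry-wise. Put $\rho=c_j(\mu/(2\|\vec w_T\|))^{q-1}$. For $\vec\alpha\in\mathcal A$ and $\vec\xi\in[0,1]^T$, consider
\begin{align*}
    \Phi(\vec\alpha,\vec\xi)=\sum_{i\in T}|w_i|\Big((1-\xi_i)|z_i|+\xi_i\frac{\alpha_i}{\rho}\Big).
\end{align*}
For every $\vec\xi$, some $\vec\alpha$ achieves $\Phi\ge\mu/2$. This is immediate if $\sum_{i\in T}\xi_i|w_iz_i|\le\mu/2$. Otherwise, let $\vec w'$ have entries $\xi_iw_i$ on $T$ and zero elsewhere. Then $V_{k_1}(\vec w',\vec y)\ge\mu/2$ and $\|\vec w'\|\le\|\vec w_T\|$. Equations~\eqref{eq:FH} and~\eqref{eq:induction} give a matrix $\matr D$ with $[\vec w',\vec a_y(\matr D)]\ge\rho\mu/2$, as required.

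The function $\Phi$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $\vec\alpha\in\mathcal A$ works for all $\vec\xi$. Define $y'_i=\min(|z_i|,\alpha_i/\rho)$ on $T$ and $y'_i=0$ elsewhere. Minimizing over $\vec\xi$ shows that $[\vec y',\vec w]\ge\mu/2$. Thus $V_{k_2}(\vec y',\vec x)\ge\mu/2$, while $\|\vec y'\|\le\|\vec z_T\|$. A second use of Eqs.~\eqref{eq:FH} and~\eqref{eq:induction} gives a matrix $\matr D'$ with
\begin{align*}
    [\vec y',\vec a_x(\matr D')]\ge c_j\frac\mu2\left(\frac{\mu}{2\|\vec z_T\|}\right)^{q-1}.
\end{align*}
Since $\vec\alpha\in\mathcal A$ and $\vec\alpha\ge\rho\vec y'$, we obtain
\begin{align*}
    H(\vec x,\vec y)&\ge[\vec\alpha,\vec a_x(\matr D')]
    \ge c_j^2\,\frac\mu2\left(\frac{\mu\sqrt t}{8}\right)^{q-1}\\
    &\ge e^{-13}c_j^2\,(s/6)^3\,V^{\tau q}.
\end{align*}
Here we used Eq.~\eqref{eq:middle}, $\sqrt t/8\ge t$ and $t^{q-1}\ge e^{-12}$. Lemma~\ref{lem:glue} now proves Eq.~\eqref{eq:induction} for $j+1$, with
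\begin{align*}
    c_{j+1}=\frac{s_j}{12}\Big(e^{-13}c_j^2\,(s_j/6)^3\Big)^{\tau_j}.
\end{align*}

The numbers $\nu_j=2^{-j}\ln(1/c_j)$ obey $\nu_{j+1}\le\tau_j\nu_j+O((j+1)2^{-j})$. As $\prod_j\tau_j\le2$, they are bounded by an absolute constant. The theorem follows by taking the smallest $j\ge0$ with $2^j\ge k$.
\end{proof}

\subsection{A semidefinite certificate}

The decoupled quantities $V_k$ can be estimated efficiently. Define
\begin{align}
    \tilde V_k={}&t^k\max\,(\vec x^\top\matr X_k\vec x)^{1/2}\nonumber\\
    \text{s.t.}\quad&\matr X_0,\ldots,\matr X_k\succeq0,\quad(\matr X_0)_{ii}\le y_i^2,\label{eq:sdp}\\
    &(\matr X_j)_{ii}\le(\matr P\matr X_{j-1}\matr P)_{ii}\quad\text{for } j\ge1.\nonumber
\end{align}
We analyze this program with Grothendieck's inequality. For a real matrix $(B_{il})$ and unit vectors $\vec u_i,\vec v_l$, it bounds $\sum B_{il}\,\vec u_i^\top\vec v_l$ by $K_G$ times the maximum of the same sum over scalar signs, where $K_G<2$~\cite{krivine1979}. Its algorithmic use is standard~\cite{alon2006}, and the iteration below is in the spirit of its multilinear extensions~\cite{blei1979,tonge1978}.

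\begin{lem}
\label{lem:sdp}
We have $V_k\le\tilde V_k\le2^kV_k$.
\end{lem}

\begin{proof}
Given signs in Eq.~\eqref{eq:V-signs}, put $\vec z_0=\matr S_0\vec y$ and $\vec z_j=\matr S_j\matr P\vec z_{j-1}$. The matrices $\matr X_j=\vec z_j\vec z_j^\top$ are feasible, which proves the first bound.

Conversely, take a feasible point, and let $\vec\zeta_j$ have entries $(\matr X_j)_{ii}^{1/2}$. Write $\matr X_{j-1}$ as the Gram matrix of vectors $\vec v_l$. For every vector $\vec b$, Grothendieck's inequality gives
\begin{align*}
    [\vec b,\vec\zeta_j]\le\sum_i|b_i|\Big\|\sum_lP_{il}\vec v_l\Big\|
    \le2\max_{\matr S}\,[\matr P\matr S\vec b,\vec\zeta_{j-1}].
\end{align*}
Start from $(\vec x^\top\matr X_k\vec x)^{1/2}\le[\vec x,\vec\zeta_k]$, apply this estimate $k$ times, and use $\vec\zeta_0\le|\vec y|$.
\end{proof}

\begin{thm}[Small tolerances]
\label{thm:sdp}
There is an absolute constant $C$ with the following property. Let $0<\delta\le10^{-3}$, $W=\max_e\hat K_e/\min_e\hat K_e$ and
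\begin{align}
    \mathcal R=C\,(\nedge W)^{C/\ln(1/\delta)}.
\end{align}
In polynomial time, one can compute a number $\hat\Lambda$ with
\begin{align}
    \Lambda(2\delta)\le\hat\Lambda\le\mathcal R\,\Lambda(\delta/2).
    \label{eq:sandwich}
\end{align}
If $\gamma\le\sqrt\delta$, then $\gamma/\hat\Lambda$ is a certificate with loss $1.1\,\mathcal R$.
\end{thm}

\begin{proof}
Scale $\hat{\matr K}$ and $\vec\omega$ by a common factor so that $\min_e\hat K_e=1$. Set $t=\delta/2$, $\vec y=\hat{\matr K}^{1/2}\vec\psi(\hat{\matr K})$ and
\begin{align*}
    \matr P=\hat{\matr K}^{1/2}\matr E^\top(\matr E\hat{\matr K}\matr E^\top)^+\matr E\hat{\matr K}^{1/2}.
\end{align*}
This is an orthogonal projector. Let $\vec x_e$ be its $e$th column divided by $\hat K_e^{1/2}$. For $\matr K=\hat{\matr K}(\eye-\matr D)$, the vector $\vec a=\hat{\matr K}^{1/2}\vec\psi(\matr K)$ satisfies $\matr P\vec a=\vec a$ and $\matr P(\eye-\matr D)\vec a=\vec y$. Hence $\vec a=\vec y+\matr P\matr D\vec a$, and
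\begin{align}
    \psi_e(\matr K)=\psi_e(\hat{\matr K})+\sum_{k\ge0}\vec x_e^\top\matr D(\matr P\matr D)^k\vec y.
    \label{eq:series}
\end{align}
With $\beta=\|\vec\psi(\hat{\matr K})\|_\infty\le\Lambda(t)$ and $Z=(\nedge W)^{1/2}$, we have $\|\vec x_e\|\le1$ and $\|\vec y\|\le Z\beta$. Put $n=\lceil\ln Z/\ln(1/(4t))\rceil$ and
\begin{align}
    \hat\Lambda=2\beta+\max_e\sum_{k<n}4^{k+1}\,t\,\tilde V_k(\vec x_e,\vec y).
    \label{eq:certificate}
\end{align}

For $\matr K\in\KK(4t)$, the $k$th term of Eq.~\eqref{eq:series} is at most $4^{k+1}tV_k$ in absolute value. It is also at most $(4t)^{k+1}Z\beta$, so the terms with $k\ge n$ sum to at most $\beta$. This proves $\Lambda(2\delta)\le\hat\Lambda$.

For $\matr K\in\KK(t)$, the same equation shows that $tF(\vec x_e,\vec y)\le2\Lambda(t)$. Apply Theorem~\ref{thm:decoupling} to $\vec x_e$ and $\vec y/(Z\beta)$, and call its constant $C_1$. If $V_k\ge\beta$, it gives $F\ge C_1^{-(k+1)}Z^{-12/\ell}V_k$. Whether or not $V_k\ge\beta$, we therefore have
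\begin{align*}
    tV_k(\vec x_e,\vec y)\le2C_1^{k+1}Z^{12/\ell}\Lambda(t).
\end{align*}
With Lemma~\ref{lem:sdp}, this yields $\hat\Lambda\le4(8C_1)^nZ^{12/\ell}\Lambda(t)$. Since $n\le1+2\ln Z/\ln(1/\delta)$, Eq.~\eqref{eq:sandwich} follows.

Equation~\eqref{eq:certificate} involves $n\nedge$ semidefinite programs of polynomial size. To solve them, add a slack $\kappa>0$ to each diagonal constraint in Eq.~\eqref{eq:sdp}. The feasible set is then bounded and contains a ball, so the ellipsoid method applies~\cite{grotschel1988}. The upper bound in Lemma~\ref{lem:sdp} grows by at most $2^{k+1}(\nedge\kappa)^{1/2}$. Polynomially many bits of precision thus keep all errors in $\hat\Lambda$ below $\beta$, and rounding upwards affects only $C$.

Finally, let $\gamma^2\le\delta$. Then $(1-\delta)\sinc\gamma\ge1-2\delta$, and Lemma~\ref{lem:linear}(a) gives $\gamma/\hat\Lambda\le\sigma_c$. For the converse, let $\matr K'$ attain $\Lambda(\delta/2)$. Put $\sigma=1.1\gamma/\Lambda(\delta/2)$ and $\vec v=\sigma\vec\psi(\matr K')$. As $\sinc v_e\ge1-\delta/4$, the couplings $K'_e/\sinc v_e$ belong to $\KK(\delta)$. For these couplings, Eq.~\eqref{eq:kuramoto} has a solution with phase differences $\vec v$, and $\|\vec v\|_\infty=1.1\gamma$. Lemma~\ref{lem:linear}(b) gives $\sigma_c\le\sigma\le1.1\,\mathcal R\,\gamma/\hat\Lambda$.
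\end{proof}

For $W=1$, we have $\nedge W\le N^2$, so Theorems~\ref{thm:uniform} and~\ref{thm:sdp} agree up to the constant in the exponent. Theorem~\ref{thm:general} shows that the dependence on $W$ cannot be dropped unless $\mathrm P=\mathrm{NP}$. Equation~\eqref{eq:sandwich} also approximates the DC worst case $\Lambda(\delta)$, with no restriction on $\gamma$.

\section{Examples and applications}

\subsection{The edge-wise certificate on a ladder}

We first compare these results with Theorem~3 of Ref.~\cite{bacic2026uncertain}. Consider a ladder with $n$ squares, $N=2n+2$ nodes and $\hat K_e=1$. One corner at each end has frequency $+1$ and $-1$, respectively, and all other frequencies vanish. No DC edge flow exceeds $1$, so $\Lambda(t)\le1/(1-t)$. Lemma~\ref{lem:linear}(a) gives $\sigma_c\ge(1-\delta)\sin\gamma$.

The condition of Ref.~\cite{bacic2026uncertain} starts from any flow with $\matr E\vec f^\circ=\sigma\vec\omega$, oriented so that $0\le f^\circ_e<1-\delta$. Let $\overline g_e=\arcsin(f_e^\circ/(1-\delta))$ and $\underline g_e=\arcsin(f_e^\circ/(1+\delta))$. Let $\matr\Pi$ be the orthogonal projector onto the cycle space, and let $\matr A^\pm$ be the entry-wise positive and negative parts of $\matr A=(1+\delta)\matr\Pi$. The two inequalities of that condition imply $\overline\chi_e\le(1-\delta)\sin\gamma$, where
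\begin{align*}
    \overline\chi_e^2=\frac{A_{ee}}4\Big(\overline{\vec g}^\top\matr A^+\overline{\vec g}-\underline{\vec g}^\top\matr A^-\underline{\vec g}\Big).
\end{align*}

Every edge lies on a square, so $A_{ee}\ge1/4$. Since $\matr A\succeq0$ and $\overline{\vec g}\ge\underline{\vec g}\ge\vec0$, the bracket is at least
\begin{align*}
    \sum_eA_{ee}\big(\overline g_e^2-\underline g_e^2\big)\ge\delta\|\vec f^\circ\|^2\ge\tfrac12\delta n\sigma^2 .
\end{align*}
The first step uses that $\arcsin^2z-z^2$ increases on $[0,1]$. The second uses that $n$ disjoint two-edge cuts each carry the flow $\sigma$. Thus $\overline\chi_e^2\ge\delta n\sigma^2/32$. For every choice of $\vec f^\circ$, a certified load satisfies
\begin{align}
    \frac{\sigma_c}{\sigma}\ge\frac18\sqrt{\delta(N-2)}.
\end{align}
For equal nominal couplings, sufficiently small fixed $\delta$ and $\gamma\le\sqrt\delta$, Theorem~\ref{thm:sdp} therefore improves the worst-case loss by a power of $N$.

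\subsection{Power grids with uncertain voltage magnitudes}

In the lossless grid model of Ref.~\cite{bacic2026uncertain}, the coupling of a line is its susceptance times the voltage magnitudes at its two ends. These magnitudes are treated as parameters that range over intervals. The couplings are then correlated, which might make certification easier.

The lower bounds persist in this model. In either ring, use the nominal couplings as susceptances. Let the midpoints of the two-edge paths have voltages in $[1-\delta,1+\delta]$, and fix all other voltages at $1$. The resulting couplings form a subset of $\KK(\delta)$, so safe loads remain safe. In the unsafe configuration of Lemma~\ref{lem:ring}, the closing edge has its nominal coupling. The two halves of each path have equal DC couplings and equal phase differences, and hence equal final couplings. This configuration is therefore produced by admissible voltages. Theorems~\ref{thm:general}(b) and~\ref{thm:uniform} thus hold even if all susceptances are known exactly.

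\section{Conclusion}

We determined how far polynomial-time conditions for phase locking under uncertain couplings can be improved, assuming $\mathrm P\ne\mathrm{NP}$. On general networks, the worst-case loss is almost linear in the network size for every fixed positive tolerance. With equal nominal couplings, small tolerance $\delta$ and phase limits $\gamma\le\sqrt\delta$, the optimal exponent is of order $1/\ln(1/\delta)$. In the reductions, all edges but one operate in the linear regime, so the difficulty stems from the uncertainty itself.

These results are asymptotic, and the constants in the two exponents are far apart. The hard networks have nodes of large degree and do not conflict with the good performance reported for a benchmark grid in Ref.~\cite{bacic2026uncertain}. We leave open whether planar networks admit better certificates. We also leave open the optimal exponent for equal nominal couplings when $\gamma$ is much larger than $\sqrt\delta$. There, the lower bound of Theorem~\ref{thm:uniform} still holds, but the nonlinearity can no longer be absorbed into the tolerance.

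\begin{thebibliography}{99}

\bibitem{dorfler2013}
F.~D\"orfler, M.~Chertkov, and F.~Bullo, ``Synchronization in complex oscillator networks and smart grids,'' Proc. Natl. Acad. Sci. USA \textbf{110}, 2005--2010 (2013).

\bibitem{jafarpour2019}
S.~Jafarpour and F.~Bullo, ``Synchronization of Kuramoto oscillators via cutset projections,'' IEEE Trans. Autom. Control \textbf{64}, 2830--2844 (2019).

\bibitem{hartmann2024}
C.~Hartmann, P.~C. B\"ottcher, D.~Gross, and D.~Witthaut, ``Synchronized states of power grids and oscillator networks by convex optimization,'' PRX Energy \textbf{3}, 043004 (2024).

\bibitem{bacic2026linear}
I.~Ba\v{c}i\'{c}, C.~Hartmann, P.~C. B\"ottcher, D.~Gross, A.~Benigni, and D.~Witthaut, ``Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids,'' arXiv:2610.24595 (2026).

\bibitem{bacic2026uncertain}
I.~Ba\v{c}i\'{c}, P.~C. B\"ottcher, M.~Hunkem\"oller, C.~Hartmann, D.~Gross, A.~Benigni, and D.~Witthaut, ``Phase locking in oscillator networks with uncertain and state-dependent couplings,'' arXiv:2611.06466 (2026).

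\bibitem{rohn1995}
J.~Rohn and V.~Kreinovich, ``Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard,'' SIAM J. Matrix Anal. Appl. \textbf{16}, 415--420 (1995).

\bibitem{bienstock2019}
D.~Bienstock and A.~Verma, ``Strong NP-hardness of AC power flows feasibility,'' arXiv:1512.07315 (2015).

\bibitem{lehmann2015}
K.~Lehmann, A.~Grastien, and P.~Van Hentenryck, ``The complexity of switching and FACTS maximum-potential-flow problems,'' arXiv:1507.04820 (2015).

\bibitem{thurauf2022}
J.~Th\"urauf, ``Deciding the feasibility of a booking in the European gas market is coNP-hard,'' Ann. Oper. Res. \textbf{318}, 591--618 (2022).

\bibitem{assmann2019}
D.~A{\ss}mann, F.~Liers, M.~Stingl, and J.~C. Vera, ``Deciding robust feasibility and infeasibility using a set containment approach: An application to stationary passive gas network operations,'' arXiv:1808.10241 (2018).

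\bibitem{doyle1984}
P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks} (Mathematical Association of America, Washington, DC, 1984).

\bibitem{guruswami2004}
V.~Guruswami, ``Inapproximability results for set splitting and satisfiability problems with no mixed clauses,'' Algorithmica \textbf{38}, 451--469 (2004).

\bibitem{karger1997}
D.~Karger, R.~Motwani, and G.~D.~S. Ramkumar, ``On approximating the longest path in a graph,'' Algorithmica \textbf{18}, 82--98 (1997).

\bibitem{santha1986}
M.~Santha and U.~V. Vazirani, ``Generating quasi-random sequences from semi-random sources,'' J. Comput. Syst. Sci. \textbf{33}, 75--87 (1986).

\bibitem{krivine1979}
J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' Adv. Math. \textbf{31}, 16--30 (1979).

\bibitem{alon2006}
N.~Alon and A.~Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' SIAM J. Comput. \textbf{35}, 787--803 (2006).

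\bibitem{blei1979}
R.~C. Blei, ``Multidimensional extensions of the Grothendieck inequality and applications,'' Ark. Mat. \textbf{17}, 51--68 (1979).

\bibitem{tonge1978}
A.~Tonge, ``The von Neumann inequality for polynomials in several Hilbert--Schmidt operators,'' J. London Math. Soc. (2) \textbf{18}, 519--526 (1978).

\bibitem{grotschel1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization} (Springer, Berlin, 1988).

\end{thebibliography}

\end{document}
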